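# Local Limitations of Class-Based Invariants for Non-Planar Contours and Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unrestricted 3-D point objects have no view invariants, but restricted classes may have them. We ask which local restrictions make invariants possible for contours. Consider the space curves that satisfy one smooth differential equation, of any order, which is regular in its highest derivative and preserved by rigid motions. We show that, away from a nowhere dense set of jets, either the curves are planar, or every locally Lipschitz view invariant of their short arcs is locally constant. This holds for perspective and for parallel projection. It holds even if camera pose and point correspondence are known, and the viewpoint varies only in an arbitrarily small open set.

The result extends to longer arcs under explicit conditions on the arc and the view. On an open dense set of contours, it also extends to discontinuous functions of finitely many smooth measurements. Finally, we prove the corresponding statement for small markings near a generic non-planar point of a surface, even when the shape of the surface is known exactly.

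## 1 Introduction

A view invariant allows an object to be recognized without comparing its image to stored models. Moses & Ullman (1991) showed that arbitrary 3-D point objects have no such invariant (see also Clemens & Jacobs 1991, Burns *et al.* 1993). They also showed that invariants reappear in suitably restricted classes, and they left the case of contours and surfaces for future work.

For contours, one successful restriction is classical. Planar curves have projective differential invariants (Wilczynski 1906) and semi-differential invariants (Van Gool *et al.* 1992). Planarity is a single differential equation: the torsion vanishes. Many other classes are defined by a single equation, among them the curves of constant curvature, the curves of constant torsion, the generalized helices, the spherical curves, and the curves lying on a quadric. In each of them a curve depends on one free function, just as its image does, and the image determines depth up to finitely many constants. One might therefore expect these classes to have invariants too. We show that locally they do not, and that planarity is the only exception.

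We first fix the terms. An *object* is a smooth map into $R^3$. It is either an immersion $\gamma$ of $I=[0,1]$, called a *contour*, or an embedding of the closed disc, called a *patch*. Objects carry the $C^\infty$ topology.

A *viewpoint* is a nonzero vector $o=(\theta,p)\in R\times R^3$. Its line of sight through a point $x$ has direction
$$d_o(x)=p-\theta x .$$
Thus $(1,p)$ is a perspective camera centered at $p$, and $(0,p)$ is parallel projection along $p$. We put $V=R^4$ for perspective projection and $V=\{\theta=0\}$ for parallel projection. Throughout, $O$ is a nonempty open set of viewpoints in $V$.

The *image* of an object from $o$ consists of $o$ and the line of sight at each parameter value. It includes the camera pose and the correspondence between views. Our negative results therefore also apply to ordinary images, which carry less information.

Following Moses & Ullman, a function of images is *consistent* on a set of objects if, for each object, its value is the same from all viewpoints in $O$. This common value is a function $\Phi$ of the object. One object is *reachable* from another if they are joined by a chain in the set whose successive members share an image. Reachable objects have the same value of $\Phi$.

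The function is *stable* if $\Phi$ takes values in a metric space and is locally Lipschitz in some $C^r$ norm. Any quantity that depends in a locally Lipschitz way on the image and finitely many of its derivatives qualifies. This covers smooth expressions in derivatives, moments or Fourier coefficients, and the usual neural networks applied to sampled points.

Our main conclusion is Claim 4 (Section 4). It concerns any regular differential equation preserved by rigid motions. Outside a nowhere dense set of jets, either the solutions are planar, or every stable consistent function on short arcs is locally constant. Such a function may separate disconnected subclasses, but it cannot distinguish a contour from its neighbors.

The underlying result, proved in Section 2, needs no invariance under rigid motions and allows longer arcs. Section 3 treats discontinuous functions of finitely many measurements. Section 5 treats markings on a surface.

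The proof of Moses & Ullman moves one point at a time along a line of sight. This is impossible here, because a differential equation couples all the points of a contour. From each viewpoint only finitely many independent deformations are invisible. We show that, as the viewpoint varies, these deformations span a dense subspace of all deformations within the class. The method is to continue the viewpoint to complex values and study the poles that arise.

The closest earlier work is the following.

- Invariants for particular classes were constructed by Rothwell *et al.* (1993) and Zisserman *et al.* (1995). Basri & Moses (1999) gave algebraic tests for whether the members of a class can be identified from one affine image.
- Weiss (1995) proposed recovering one affine curvature of a space curve from its image when the other is known. Our result delimits approaches of this kind. In the classes we treat, depth can be found by integration, but no stable quantity that varies within the class is free of the integration constants in all views.
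- Kogan & Olver (2015) related the differential invariants of a space curve to those of its projections.
- Åström (1995) showed that projective invariants of closed planar curves cannot be continuous in a weak metric. His argument uses extreme projective maps, whereas our viewpoints are arbitrarily close together.
- Sundaramoorthi *et al.* (2009) showed that, when all smooth shapes are allowed, changes of viewpoint generate arbitrary deformations of the image. Section 5 shows that locally one curved surface suffices.

Passing from infinitesimal moves to reachability is the standard idea of Chow (1939).

## 2 Consistent recognition functions for a class of contours

### 2.1 The class and its views

The *$k$-jet* of $\gamma$ at $s$ is $(\gamma(s),\gamma'(s),\dots,\gamma^{(k)}(s))$. Let $F$ be a smooth real function on an open set of $k$-jets with $\gamma'\ne0$, and let $\Sigma$ be its zero set. We call $F=0$ a *regular equation of order $k$* if $\Sigma$ is preserved by increasing changes of parameter and
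$$n=\partial F/\partial\gamma^{(k)}\in R^3$$
does not vanish on $\Sigma$. The *class* $\mathcal C$ consists of the contours whose jets lie in $\Sigma$.

Fix $\gamma\in\mathcal C$. The linearized equation is
$$R\xi=\sum_{j=0}^k r_j\cdot\xi^{(j)}=0,\qquad r_j=\partial F/\partial\gamma^{(j)},\qquad r_k=n .$$
Since changes of parameter preserve $\Sigma$,
$$R(\varphi\gamma')=0\quad\text{for every function }\varphi. \tag{1}$$
In particular $n\cdot\gamma'=0$. We call $\gamma$ *nondegenerate* if it is of one of two types:

- **Type I:** $n\cdot\gamma''\neq0$ throughout $I$.
- **Type II:** $n\cdot\gamma''=0$, and $\gamma',\gamma'',\gamma'''$ are linearly independent, throughout $I$.

For example, the curves of a given nonzero constant curvature are of type I. The curves of a given nonzero constant torsion are of type II.

Write $d_o=d_o(\gamma(s))$ and $\ell_o=n\cdot d_o$. A viewpoint $o_*$ is *regular* for $\gamma$ if $\ell_{o_*}$ has no zero on $I$. It is *simple* if, in addition, some linear map $R^3\to R^2$ takes the curve $n/\ell_{o_*}$ to a smoothly embedded arc. Both conditions are open.

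For a nondegenerate contour, $n$ and $n'$ are independent. Indeed, $n'\cdot\gamma'=-n\cdot\gamma''\neq0$ in type I, and $n'\cdot\gamma''=-n\cdot\gamma'''\ne0$ in type II. Hence $n/\ell_{o_*}$ is an immersion, and *a regular viewpoint is simple for every sufficiently short arc*.

### 2.2 Deformations that one camera cannot see

A *ray field* is a solution of $R\xi=0$ of the form $\xi=\varphi d_o$, where $o\in O$ is regular. The function $\varphi$ then solves
$$T_o\varphi:=R(\varphi d_o)=\ell_o\varphi^{(k)}+\text{lower order terms}=0 .$$
Each regular viewpoint therefore supplies a $k$-dimensional space of ray fields.

**Claim 1:** Let $\gamma$ be a nondegenerate solution of a regular equation of order $k\ge2$, and suppose that $O$ contains a simple viewpoint $o_*$ for $\gamma$. Then the ray fields span a dense subspace of $\ker R$ in the $C^\infty$ topology.

**Proof:** After dividing $R$ by $\ell_{o_*}$, we may assume $\ell_{o_*}=1$. By a *distribution* we mean a continuous linear functional on $C^\infty(I)$, with derivative $\langle\psi',\chi\rangle=-\langle\psi,\chi'\rangle$.

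Let $\nu$ be an $R^3$-valued distribution that annihilates every ray field. By the Hahn–Banach theorem, it is enough to show that $\nu$ annihilates $\ker R$.

For $o$ near $o_*$, the operator $T_o$ maps $C^\infty(I)$ onto itself and has a continuous right inverse. The functional $\varphi\mapsto\langle\nu,\varphi d_o\rangle$ vanishes on its kernel. So there is a unique distribution $\psi_o$ with
$$\langle\psi_o,T_o\varphi\rangle=\langle\nu,\varphi d_o\rangle\quad\text{for all }\varphi .$$
With $R^*\psi=\sum_j(-1)^j(r_j\psi)^{(j)}$, this reads
$$d_o\cdot R^*\psi_o=d_o\cdot\nu. \tag{2}$$

Appendix 1 shows that, for some $m$, the product $\ell_o^m\psi_o$ is a homogeneous polynomial of degree $m$ in $o$. Appendix 2 shows that a solution of (2) of this form does not depend on $o$. Call it $\psi$.

Equation (2) is now linear in $o$, so it holds on all of $V$. Taking $o=(0,p)$ with $p$ arbitrary gives $\nu=R^*\psi$. Hence $\langle\nu,\xi\rangle=\langle\psi,R\xi\rangle=0$ for $\xi\in\ker R$. □

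Ray fields come from actual deformations. Let $o$ be regular for $\gamma_0\in\mathcal C$, and let $\gamma$ be any contour near $\gamma_0$, not necessarily in $\mathcal C$. Consider the condition that $\gamma+\varphi\,d_o(\gamma)$ satisfy $F=0$. Since $\ell_o\ne0$, the implicit function theorem turns it, for small jets of $\varphi$, into a differential equation solved for $\varphi^{(k)}$.

Let $M_o(\gamma,z)\in\mathcal C$ be the contour obtained from small initial data $z\in R^k$ at $s=0$. Uniqueness and smooth dependence for ordinary differential equations give these properties.

- $M_o$ and its $z$-derivatives are continuous, and $M_o$ takes smooth families to smooth families.
- $M_o(\gamma,z)$ and $\gamma$ have the same image from $o$.
- If $\gamma\in\mathcal C$, then $M_o(\gamma,0)=\gamma$, and the $z$-derivatives at $z=0$ are exactly the ray fields from $o$.

We use two consequences.

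(A) Given ray fields $\xi_1,\dots,\xi_N$ at $\gamma_0$, compose the corresponding maps $M_{o_i}(\,\cdot\,,x_iz_i)$. For $\gamma\in\mathcal C$ near $\gamma_0$ and small $x\in R^N$, this gives a contour $\Gamma(\gamma,x)$ reachable from $\gamma$ in $N$ steps. It satisfies $\Gamma(\gamma,0)=\gamma$ and $\partial_{x_i}\Gamma(\gamma_0,0)=\xi_i$.

(B) If $\gamma\in\mathcal C$ is near $\gamma_0$, then $\gamma_t=M_o((1-t)\gamma_0+t\gamma,0)$ is a smooth path in $\mathcal C$ from $\gamma_0$ to $\gamma$ that stays near $\gamma_0$.

### 2.3 Stable recognition functions

**Claim 2:** Let $\mathcal C$ be defined by a regular equation of order $k\geq2$. Let $\mathcal U\subset\mathcal C$ be an open set of nondegenerate contours, each having a simple viewpoint in $O$. Then every stable function that is consistent on $\mathcal U$ is locally constant on $\mathcal U$.

**Proof:** By (B), it suffices to show that $\Phi$ is constant along a smooth path $\gamma_t$ in $\mathcal U$. Fix $t$, and let $L$ be a Lipschitz constant for $\Phi$ near $\gamma_t$ in the $C^r$ norm.

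The velocity of the path at $t$ lies in $\ker R$. Given $\epsilon>0$, Claim 1 provides ray fields at $\gamma_t$ whose sum is within $\epsilon$ of this velocity in the $C^r$ norm. By (A), the contour $\Gamma(\gamma_t,(h,\dots,h))$ is reachable from $\gamma_t$ and lies within $\epsilon|h|+O(h^2)$ of $\gamma_{t+h}$. Therefore
$$\limsup_{h\to0}\frac{\operatorname{dist}(\Phi(\gamma_{t+h}),\Phi(\gamma_t))}{|h|}\le L\epsilon .$$
Since $\epsilon$ is arbitrary, the function $\operatorname{dist}(\Phi(\gamma_t),\Phi(\gamma_0))$ has derivative zero at every $t$. So it vanishes. □

The same conclusion holds, more simply, when there is no equation. If $o_1,o_2,\dots$ is a basis of $V$ chosen in $O$, then every vector field along $\gamma$ is a sum $\sum\varphi_id_{o_i}$.

## 3 Discontinuous recognition functions

A recognition scheme may compute finitely many features and then apply thresholds or a lookup table. Such a function need not be stable. For this case we prove an exact reachability statement.

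A *list of $N$ measurements* is a map $H$ from an open set of contours to $R^N$ that is continuously differentiable in some $C^r$ norm. For instance, $H$ may consist of smooth features of the image from one viewpoint.

**Claim 3:** Let $\mathcal U$ be as in Claim 2, and let $H$ be a list of $N$ measurements defined near $\mathcal U$. For all $\gamma_0$ in an open dense subset of $\mathcal U$, the following holds. From every $\gamma\in\mathcal U$ close enough to $\gamma_0$, one can reach in at most $N$ steps a contour on which $H$ equals $H(\gamma_0)$.

Consequently, a consistent function with $\Phi=f\circ H$ is locally constant on this subset, for a completely arbitrary $f$.

**Proof:** Let $\rho$ be the rank of $dH$ on $\ker R$ at $\gamma_0$. By Claim 1, there are $\rho$ ray fields whose images under $dH$ are independent. Form $\Gamma(\gamma,x)$ from them, with $x\in R^\rho$. Choose $\rho$ components $H_1$ of $H$ such that $\partial_xH_1(\Gamma(\gamma_0,x))$ is invertible at $x=0$.

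This matrix stays invertible nearby, so the rank is lower semicontinuous. Being a bounded integer, it is locally constant on an open dense set. Take $\gamma_0$ in that set. Near $\gamma_0$, the maps $dH$ and $dH_1$ then have the same kernel in $\ker R$.

By the implicit function theorem, each $\gamma$ near $\gamma_0$ has a unique small $x(\gamma)$ with
$$H_1(\Gamma(\gamma,x(\gamma)))=H_1(\gamma_0).$$
Join $\gamma_0$ to $\gamma$ by the path (B). Along the differentiable path $\Gamma(\gamma_t,x(\gamma_t))$ in $\mathcal C$, the map $H_1$ is constant, and hence so is $H$. This path starts at $\gamma_0$ and ends at a contour reachable from $\gamma$ in $\rho\le N$ steps. □

## 4 Classes closed under rigid motion

A class of shapes should not depend on where the shapes are placed. For such classes, the assumptions above fail on an open set of jets only if the curves are planar.

### 4.1 Planarity is the only exception

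**Claim 4:** Let $F=0$ be a regular equation of any order whose zero set $\Sigma$ is nonempty and preserved by rigid motions. Then $\Sigma$ has open subsets $\Sigma_0$ and $\Sigma_1$, with dense union, such that:

(a) Every contour whose jets lie in $\Sigma_0$ is planar.

(b) Suppose the jet of $\gamma\in\mathcal C$ at $s_0$ lies in $\Sigma_1$, and let $O$ be any nonempty open set of viewpoints. Then every sufficiently short arc of $\gamma$ containing $s_0$ has a neighborhood in $\mathcal C$ to which Claims 2 and 3 apply. In particular, every stable function that is consistent near this arc is constant near it.

**Proof:** Rigid motions and changes of parameter act transitively on jets of order at most one. If $k\le1$, then $\Sigma$ would be open, contradicting $n\ne0$. So $k\geq2$.

The jets with $\gamma'\times\gamma''=0$ have codimension two, so they are nowhere dense in the hypersurface $\Sigma$. Discard them. In what remains, let $\Sigma_I$ be the set where $n\cdot\gamma''\neq0$, and let $\Sigma'$ be the interior of its complement. The union of these two open sets is dense.

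On $\Sigma'$ the vector $n$ is parallel to $\gamma'\times\gamma''$. Rotation about the tangent line fixes $\gamma$ and $\gamma'$, and moves $\gamma''$ in this same direction. If $k=2$, invariance of $\Sigma$ would thus force $n=0$. So either $\Sigma'$ is empty, or $k\ge3$ and the torsion $\tau$ is a function on $\Sigma'$.

Let $\Sigma_{II}\subset\Sigma'$ be the set where $\tau\ne0$, and let $\Sigma_0\subset\Sigma'$ be the interior of the set where $\tau=0$. Put $\Sigma_1=\Sigma_I\cup\Sigma_{II}$. Then $\Sigma_0\cup\Sigma_1$ is dense. A curve with nonzero curvature and zero torsion is planar, which proves (a).

For (b), choose $o_*\in O$ with $\ell_{o_*}(s_0)\neq0$. A short enough arc has all its jets in $\Sigma_I$, or all in $\Sigma_{II}$. By Section 2.1, $o_*$ is simple for it. Reparametrizing the arc linearly by $I$ only rescales $n$. All these conditions are open in $\mathcal C$, so they hold on a neighborhood of the arc. □

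The exception is real. Images of a planar curve from viewpoints off its plane are projectively equivalent. Its projective curvature at a given parameter value is therefore consistent, and near a generic planar arc it is stable and nonconstant.

### 4.2 The need for the assumptions

Claim 2 is false without a condition on the view. Consider the class of spherical curves with nonzero torsion, which is of type I with $n$ normal to the sphere. Use parallel projection.

Take a contour that crosses the rim of its sphere transversally at three points not contained in a half circle. A long arc of a loxodrome, viewed along a direction in the equatorial plane, is an example. The smallest disc containing the image is then bounded by the outline of the sphere. The same holds for nearby contours of the class and nearby directions. Its radius is thus a stable, nonconstant, consistent function. The crossings are exactly points where $\ell_o=0$.

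Claim 2 is also false for $k=1$. Consider the curves whose tangents make a fixed acute angle with the vertical. An image, with its pose, confines the tangent at $s=0$ to a plane. For a regular viewpoint this plane cuts the cone of allowed directions transversally, and so locally determines the tangent direction.

## 5 Consistent recognition functions for markings on a surface

A patch $X$ lying on a surface $S$ describes how a pattern is laid out on $S$. If $S$ is a plane, the layout has projective invariants. We show that curvature destroys all stable invariants of the layout, even if $S$ is known up to a rigid motion.

Call a point of a smooth surface *curved* if one of the following holds:

- the Gaussian curvature is nonzero there;
- the Gaussian curvature vanishes nearby, and the mean curvature is nonzero.

The curved points, together with the points near which $S$ is a plane, form an open dense subset of $S$.

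**Claim 5:** Let $x_0$ be a curved point of $S$, and let $O$ be any nonempty open set of viewpoints. Let $\mathcal C$ be any class of patches that contains all patches lying on rigid copies of $S$. If $X$ lies in a sufficiently small neighborhood of $x_0$ in $S$, then every stable function that is consistent near $X$ in $\mathcal C$ is constant near $X$.

**Proof:** Choose $o_*\in O$ whose line of sight at $x_0$ is transversal to $S$, and write $d_*=d_{o_*}$. On a small compact neighborhood $S_0$ of $x_0$, scale the normal $n$ so that $n\cdot d_*=1$. Let $X$ lie in the interior of $S_0$.

Every patch near $X$ has the same image from $o_*$ as a patch near $X$ that lies on $S$. So it suffices to consider a small neighborhood $\mathcal N$ of $X$ among the patches on $S$.

Let $\mathfrak g$ be the set of smooth tangent fields $Z$ on $S_0$ such that
$$\operatorname{dist}\big(\Phi(\exp(\epsilon Z)\circ\tilde X),\Phi(\tilde X)\big)=o(\epsilon)\quad\text{for every }\tilde X\in\mathcal N .$$
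As in Claim 2, $\Phi$ is constant along the flow of such a field, as long as the patch stays in $\mathcal N$. By stability, $\mathfrak g$ is closed, and errors of size $o(\epsilon)$ in $\exp(\epsilon Z)$ do not affect the definition. Compositions and commutators of flows then show that $\mathfrak g$ is a Lie algebra.

Apply to $S$ a small rigid motion with velocity $e+\omega\times x$, and put $h=n\cdot(e+\omega\times x)$. Slide a patch along the lines of sight from $o=o_*+\lambda(0,y)$ onto the moved surface. Then slide it back to $S$ along the lines of sight from $o_*$. Each step preserves an image. Hence, for small $\lambda$, $\mathfrak g$ contains the resulting velocity
$$h\left(\frac{d_*+\lambda y}{1+\lambda\,n\cdot y}-d_*\right)=\frac{\lambda\,h\,W(y)}{1+\lambda\,n\cdot y},\qquad W(y)=y-(n\cdot y)\,d_* .$$
Differentiating at $\lambda=0$ gives $h\,(n\cdot y)^jW(y)\in\mathfrak g$ for all $j\ge0$. Powers of linear forms span the polynomials, and polynomials are dense in the smooth functions. Therefore
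$$h\,W(\nabla g(n))\in\mathfrak g\quad\text{for every smooth function }g\text{ on }R^3. \tag{3}$$

Appendix 3 deduces from (3) that $\mathfrak g$ contains every tangent field. Any patch on $S$ near $X$ is joined to $X$ by a smooth path in $\mathcal N$. At each time, the velocity of this path extends to a tangent field on $S_0$. So $\Phi$ is constant along the path. □

## 6 Conclusion

For perspective and parallel projection, and for any open set of viewpoints, we have shown the following.

- Consider a class of contours defined by one regular differential equation and closed under rigid motion. Outside a nowhere dense set of jets, either the contours are planar, or every stable consistent function on short arcs is locally constant.
- For equations of order at least two, the same holds on open sets of nondegenerate contours of any length that have a simple viewpoint. On an open dense subset, it holds for arbitrary functions of finitely many smooth measurements.
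- The layout of a small marking near a curved point of a surface has only locally constant stable invariants, even if the surface is known.

These results do not cover closed contours, occluding contours, finite-parameter families of curves, or global constraints such as symmetry. Nor do they cover contours that have no simple viewpoint, and Section 4.2 shows that such contours can have invariants.

## Appendix 1

Here we prove that $\psi_o$ depends rationally on the viewpoint. The argument adapts a familiar principle of local spectral theory: a resolvent of polynomial growth can only have a pole at an isolated singularity (see Colojoară & Foiaş 1968).

**Claim 6:** In the proof of Claim 1, there is an $m$ such that, near $o_*$, the product $\ell_o^m\psi_o$ is a homogeneous polynomial of degree $m$ in $o$ with distribution coefficients.

**Proof:** Allow $o$ and the test functions to be complex. If $\ell_o$ has no zero on $I$, let $S_o^0\chi$ and $S_o^1\chi$ be the solutions of $T_o\varphi=\chi$ with zero initial data at $s=0$ and at $s=1$, respectively. The two functions
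$$\langle\nu,d_oS^i_o\chi\rangle,\qquad i=0,1,$$
are holomorphic in $o$ and homogeneous of degree zero. For real $o$ near $o_*$, both equal $\langle\psi_o,\chi\rangle$. They therefore agree on a complex neighborhood of $o_*$, and define $\psi_o$ there.

Since $o_*$ is simple and $\ell_{o_*}=1$, there is an $e$ in the complexification of $V$ such that $a=\ell_e$ embeds $I$ in the complex plane. This remains true for nearby $e$, and the constants below are uniform for such $e$. Choose $L\geq1$ with
$$L^{-1}|s-s'|\le|a(s)-a(s')|\le L|s-s'| .$$

Put $o=\lambda o_*-e$, so that $\ell_o=\lambda-a$. The two functions above are holomorphic for $\lambda\notin a(I)$, and by homogeneity they agree for large $\lambda$. The complement of an arc is connected, so they agree for all $\lambda\notin a(I)$. Call their common value $g(\lambda,\chi)$.

*Localization.* Suppose $\chi$ is supported in $K=[s_1,s_2]\subset I$. Then $S^0_o\chi$ vanishes to the left of $s_1$, and is found by solving the equation on $[s_1,1]$ only. So $g(\cdot,\chi)$ extends holomorphically to the complement of $a([s_1,1])$.

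Using $S^1_o$, it also extends to the complement of $a([0,s_2])$. The two extensions agree on their common domain, which is the complement of $a(I)$. Since $a$ is injective, $g(\cdot,\chi)$ is holomorphic off $a(K)$.

*Growth.* Let $\lambda$ lie in a fixed bounded set, at distance at least $\delta\in(0,1)$ from $a([s_1,1])$. If $a(\bar s)$ is a nearest point of this arc, then
$$|\lambda-a(s)|\ge\max\big(\delta,\ |s-\bar s|/(2L)\big)\quad\text{on }[s_1,1].$$
Hence
$$\int_{s_1}^1\frac{ds}{|\lambda-a(s)|}\le C\big(1+\log(1/\delta)\big).$$
Written as a first order system, $T_o\varphi=\chi$ has coefficients bounded by $C/|\lambda-a(s)|$. Gronwall's inequality therefore bounds $\varphi,\dots,\varphi^{(k-1)}$ by $C\|\chi\|_{C^0}$ times a fixed power of $1/\delta$. Differentiating the equation gives similar bounds for higher derivatives.

Since $\nu$ has finite order, there is an integer $A$, independent of $K$, such that
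$$|g(\lambda,\chi)|\le C\delta^{-A}\|\chi\|_{C^A}. \tag{4}$$
The same bound holds if instead $\lambda$ is at distance at least $\delta$ from $a([0,s_2])$.

Suppose now that $K$ has length at most $h$, and that $\lambda$ lies on the circle
$$\Omega_K=\{|\lambda-a(s_1)|=2Lh\}.$$
This circle encloses $a(K)$. Put $\delta=h/(4L)$. If $\lambda$ were within $\delta$ of both $a(u)$ and $a(v)$, with $u\ge s_1$ and $v\le s_2$, then $|u-v|\le h/2$. This gives $s_1\le u\le s_1+3h/2$, and so
$$|\lambda-a(s_1)|\le\delta+3Lh/2<2Lh,$$
a contradiction. Thus (4) holds on all of $\Omega_K$ with $\delta=h/(4L)$.

*Removing the singularity.* Put $m=2A+1$. For an arbitrary $\chi$, let
$$G(\lambda)=g\big(\lambda,(\lambda-a)^m\chi\big).$$
Use a partition of unity to write $\chi$ as a sum of $O(1/h)$ functions $\chi_j$. Each is supported in an interval $K_j$ of length at most $h$, and $\|\chi_j\|_{C^i}=O(h^{-i})$. On $\Omega_{K_j}$ we have
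$$\|(\lambda-a)^m\chi_j\|_{C^A}=O(h^{m-A}).$$
For each integer $q\geq0$, integration over a large circle therefore gives
$$\oint\lambda^qG(\lambda)\,d\lambda=\sum_j\oint_{\Omega_{K_j}}\lambda^q\,g\big(\lambda,(\lambda-a)^m\chi_j\big)\,d\lambda=O(h^{-1}\cdot h\cdot h^{-A}\cdot h^{m-A})=O(h).$$
The left side does not depend on $h$, so it is zero. The Laurent series of $G$ at infinity thus has no negative powers. Also $G=O(|\lambda|^m)$, because $\psi_{\lambda o_*-e}=\psi_{o_*-e/\lambda}$. So $G$ is a polynomial of degree at most $m$.

Let $Q(o)=\langle\ell_o^m\psi_o,\chi\rangle$. We have shown that $Q(o_*-\epsilon e)=\epsilon^mG(1/\epsilon)$ is a polynomial of degree at most $m$ in $\epsilon$, for an open set of $e$. All Taylor terms of $Q$ at $o_*$ of degree above $m$ therefore vanish.

Thus $Q$ is a polynomial, and it is homogeneous of degree $m$. Its coefficients are fixed linear combinations of its values at finitely many real viewpoints, so they are distributions as functions of $\chi$. □

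## Appendix 2

Here we show that $\psi_o$ cannot actually have a pole.

**Claim 7:** Let $\gamma$ be nondegenerate and $k\ge2$. If $\psi_o$ satisfies (2) and has the form given in Claim 6, then it is independent of $o$.

**Proof:** Write
$$(-1)^kR^*\psi=n\,\psi^{(k)}+\sum_{j<k}v_j\,\psi^{(j)} .$$
The formal adjoint of (1) says that $\gamma'\cdot R^*$ is the zero operator. So every $v_j$ is orthogonal to $\gamma'$. Dropping the subscript $o$, equation (2) becomes
$$\psi^{(k)}+\sum_{j<k}\frac{v_j\cdot d}{\ell}\,\psi^{(j)}=(-1)^k\,\frac{\nu\cdot d}{\ell}. \tag{5}$$

Let $b=\dim V-1$, which is $2$ or $3$. Complete $\ell$ to a basis $\ell,\mu_1,\dots,\mu_b$ of the linear forms on $V$, depending smoothly on $s$, and put $t_j=\mu_j/\ell$.

By Claim 6, $\psi$ is a polynomial in $t_1,\dots,t_b$ whose coefficients are distributions independent of $o$. Such a representation is unique. Indeed, multiplying by a power of $\ell$ gives a homogeneous polynomial in $o$, and the change to a constant basis acts on its coefficients by a smooth invertible matrix. We may therefore compare coefficients in (5).

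Since $d'=-\theta\gamma'$ and $n\cdot\gamma'=0$, we have $\ell'=n'\cdot d$.

*Type I.* Put $\tilde n=\gamma'\times n$. The vectors $n$ and $\tilde n$ span $\gamma'^\perp$, and $n'\cdot\gamma'\neq0$. So we may take $\mu_1=\ell'$ and $\mu_2=\tilde n\cdot d$. Then
$$v_j\cdot d/\ell=\beta_j+c_jt_2,$$
where $\beta_j$ and $c_j$ are smooth functions of $s$.

We have $t_j'=-t_1t_j$ plus terms of degree at most one. Suppose $\psi$ has degree $q\ge1$, with top homogeneous part $P\neq0$. Then $\psi^{(j)}$ has degree at most $q+j$, and its part of that degree is
$$(-1)^jq(q+1)\cdots(q+j-1)\,t_1^jP .$$
The right side of (5) has degree at most one. The terms of degree $q+k$ therefore give
$$t_1^{k-1}\big((q+k-1)\,t_1-c_{k-1}t_2\big)P=0 .$$
As a polynomial in $t_1$, the factor multiplying $P$ has a nonzero constant leading coefficient. Comparing the highest powers of $t_1$ gives $P=0$, a contradiction.

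*Type II.* Differentiating $n\cdot\gamma'=n\cdot\gamma''=0$ gives
$$n'\cdot\gamma'=0,\qquad n''\cdot\gamma'=-n'\cdot\gamma''=n\cdot\gamma'''\neq0 .$$
So $n,n'$ span $\gamma'^\perp$, and $n,n',n''$ span $R^3$. Furthermore,
$$\ell''=n''\cdot d,\qquad \ell'''=n'''\cdot d-\theta\,n''\cdot\gamma' .$$
For either kind of projection we may thus take $\mu_j=\ell^{(j)}$ for $1\leq j\le b$. Now $v_j\cdot d/\ell=\beta_j+c_jt_1$.

Give $t_j$ weight $j$. Let $D$ be the derivation that acts only on the $t_j$, by
$$Dt_j=t_{j+1}-t_1t_j,\qquad t_{b+1}=0 .$$
It raises weight by one. It differs from $d/ds$ by an operator that does not raise weight, because $\ell^{(b+1)}$ is a smooth combination of $\ell,\dots,\ell^{(b)}$.

Suppose the part $P$ of $\psi$ of highest weight has weight $q\geq1$. The right side of (5) has weight at most $2$, which is less than $q+k$. Hence
$$\big(D+c_{k-1}(s)\,t_1\big)D^{k-1}P=0. \tag{6}$$

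We show that for every real number $c$, the map $(D+ct_1)D^{k-1}$ is injective on real polynomials of weight $q$. Let $P_0$ lie in its kernel. Take a polynomial $\Lambda(x)$ of degree $b$ with simple roots, and substitute $t_j=\Lambda^{(j)}/\Lambda$. Then $D$ becomes $d/dx$, and $P_0$ becomes a rational function $f(x)$ that vanishes at infinity. The equation gives
$$f^{(k-1)}=C\Lambda^{-c}$$
for a constant $C$.

Suppose $C\ne0$. The left side is rational and vanishes at infinity, so $c$ is a positive integer. Since $k\ge2$, we may consider the nonzero rational function $f^{(k-2)}$, which also vanishes at infinity. Its derivative shows that it has $b(c-1)$ poles, counted with multiplicity, and a zero of order $bc-1$ at infinity. A nonzero rational function has as many zeros as poles on the Riemann sphere. But $bc-1>b(c-1)$, because $b\ge2$.

Hence $C=0$. Then $f$ is a polynomial vanishing at infinity, so $f=0$. As $\Lambda$ varies, the values of $(t_1,\dots,t_b)$ at $x=0$ fill an open set. Thus $P_0=0$.

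Equation (6) therefore applies an injective matrix $M(s)$, smooth in $s$, to the coefficient vector of $P$. Multiplying by the smooth left inverse $(M^TM)^{-1}M^T$ gives $P=0$, a contradiction.

In both cases $\psi$ contains no $t_j$, so it is independent of $o$. □

## Appendix 3

Here we complete the proof of Claim 5. We show that, if $S_0$ is small, a closed Lie algebra $\mathfrak g$ containing the fields (3) contains every tangent field on $S_0$.

*Nonzero Gaussian curvature.* The unit normal is an embedding of $S_0$, and hence so is $n$. Let $g(\zeta)$ be smooth, and let $e,y\in R^3$. Apply (3) to the function $(\zeta\cdot y)\,g(\zeta)$ with $h=n\cdot e$. Apply it also to $(\zeta\cdot e)\,g(\zeta)$ with $h=n\cdot y$. In the difference, the terms containing $\nabla g$ cancel, leaving
$$g(n)\big((n\cdot e)W(y)-(n\cdot y)W(e)\big)=g(n)\ n\times(y\times e).$$
Every smooth function on $S_0$ has the form $g(n)$. Every tangent field is a combination, with smooth coefficients, of the cross products of $n$ with the three coordinate vectors. This proves the assertion in this case.

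*Zero Gaussian curvature.* Near a point of nonzero mean curvature, such a surface is ruled, and its tangent plane is constant along each ruling. Take $S_0$ to be a small coordinate rectangle
$$x=\alpha(u)+v\beta(u),$$
where $\alpha'$ and $\beta$ are orthogonal unit vectors. Then $\beta'=r(u)\alpha'$, and the coordinate fields are
$$\partial_u=(1+vr)\,\alpha',\qquad \partial_v=\beta .$$
The scaled normal $n$ depends only on $u$, and it traces an embedded arc.

For any smooth $y(u)$ there is a smooth $g$ with $\nabla g(n(u))=y(u)$. To construct it, integrate $y\cdot n'$ along the arc and prescribe the transversal derivatives. If $y\cdot n=0$, then $W(y)=y$, so (3) gives $h\,y(u)\in\mathfrak g$.

A translation normal to $S$ at $x_0$ gives an $h$ that is a nonvanishing function of $u$. A rotation with $\omega$ equal to $\beta\times n$ at $x_0$ gives $h=h_0(u)+v\,h_1(u)$ with $h_1\ne0$. Thus $\mathfrak g$ contains $y(u)$ and $v\,y(u)$ for every tangent $y(u)$.

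Put $z=v/(1+vr)$. For every smooth $f(u)$, we conclude that $\mathfrak g$ contains
$$f\,\partial_u,\qquad fz\,\partial_u,\qquad f\,\partial_v .$$

Now use the identity
$$[Y,uZ]-[uY,Z]=Y(u)\,Z+Z(u)\,Y .$$
With $Y=z\partial_u$ and $Z=fz^j\partial_u$, the right side is $2fz^{j+1}\partial_u$. By induction, $\mathfrak g$ contains $fz^j\partial_u$ for all $f$ and $j$. Since $(u,z)$ are coordinates and $\mathfrak g$ is closed, it contains $G\partial_u$ for every smooth function $G$ on $S_0$. With $Y=G\partial_u$ and $Z=\partial_v$, the right side is $G\partial_v$. So $\mathfrak g$ contains every tangent field. □

## References

- Åström, K. 1995. Fundamental limitations on projective invariants of planar curves. *IEEE Trans. on PAMI*, 17(1), 77-81.
- Basri, R. and Moses, Y. 1999. When is it possible to identify 3D objects from single images using class constraints? *Int. J. Computer Vision*, 33(2), 95-116.
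- Burns, J.B., Weiss, R.S. and Riseman, E.M. 1993. View variation of point-set and line-segment features. *IEEE Trans. on PAMI*, 15(1), 51-68.
- Chow, W.-L. 1939. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Annalen*, 117, 98-105.
- Clemens, D.T. and Jacobs, D.W. 1991. Space and time bounds on indexing 3-D models from 2-D images. *IEEE Trans. on PAMI*, 13(10), 1007-1017.
- Colojoară, I. and Foiaş, C. 1968. *Theory of Generalized Spectral Operators*. Gordon and Breach.
- Kogan, I.A. and Olver, P.J. 2015. Invariants of objects and their images under surjective maps. arXiv:1509.06690.
- Moses, Y. and Ullman, S. 1991. Limitations of non model-based recognition schemes. *A.I. Memo No. 1301, Artificial Intelligence Laboratory, M.I.T.*
- Rothwell, C.A., Forsyth, D.A., Zisserman, A. and Mundy, J.L. 1993. Extracting projective structure from single perspective views of 3D point sets. *Proc. ICCV*, 573-582.
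- Sundaramoorthi, G., Petersen, P., Varadarajan, V.S. and Soatto, S. 2009. On the set of images modulo viewpoint and contrast changes. *Proc. CVPR*.
- Van Gool, L., Moons, T., Pauwels, E. and Oosterlinck, A. 1992. Semi-differential invariants. In *Geometric Invariance in Computer Vision*, MIT Press.
- Weiss, I. 1995. Model-based recognition of 3D curves from one view. *Technical Report CAR-TR-807, University of Maryland.*
- Wilczynski, E.J. 1906. *Projective Differential Geometry of Curves and Ruled Surfaces*. Teubner.
- Zisserman, A., Forsyth, D., Mundy, J., Rothwell, C., Liu, J. and Pillow, N. 1995. 3D object recognition using invariance. *Artificial Intelligence*, 78, 239-288.
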